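# Exact Optimality of the Half-Wavelength Array: A One-Nat Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $N$ sensors on a line so as to maximize the information they collect about a far-field scene with a Gaussian prior. Greedy selection is known to return the half-wavelength array as the noise vanishes, with a general guarantee of $1-1/e$ of the optimum. We ask when this array is exactly optimal.

For a class of priors that includes the standard smoothness prior, we prove that it is globally optimal over all real positions whenever its outermost sensor collects at least one nat, that is, has signal-to-noise ratio at least $e-1$. This constant is sharp. Below it, every sufficiently large half-wavelength array is suboptimal, even in a range where greedy selection still returns it. For power-law priors we also find the limiting density of the optimal array, which has an oversampled core, a half-wavelength plateau and an abrupt edge.

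## I. Introduction

Half-wavelength spacing is the default geometry in array processing. The sampling theorem justifies it for an infinite noiseless array. With finitely many noisy sensors, and a scene whose power is concentrated at low spatial frequencies, one would expect to gain by drawing the sensors closer together.

Shulkind, Jegelka and Wornell [1] made this tradeoff precise. They placed a Gaussian prior on the Fourier coefficients of the scene and ranked arrays by mutual information. This objective is submodular, so greedy selection attains a fraction $1-1/e$ of the optimum [2]. They proved that greedy selection returns the half-wavelength array as the signal-to-noise ratio (SNR) tends to infinity, and observed the same output from 10 dB upward. These results describe the algorithm and leave the optimal array undetermined.

Exact solutions are available when the measurement vectors may be arbitrary unit vectors. The optimum is then a form of water-filling, as shown for spreading sequences [3], [4] and recently for general spectral criteria [5]. Greedy selection is compared with water-filling in [6]. This relaxation cannot certify the half-wavelength array at any finite SNR once the array measures two coefficients of unequal variance, because tilting two unit vectors toward the stronger coefficient always helps.

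Among results that retain the sampling geometry, the closest is that of Mohammadi and Marvasti [7]. They find the samples of a periodic bandlimited signal that minimize mean square error at low and at high sampling rates. Their signal is stationary along the sampling axis, as are the channels in [8], whereas the field in [1] decays along the aperture.

In this paper we determine when the half-wavelength array solves the problem of [1]. The answer comes from comparing two uses of a sensor. At the edge of the array it collects $\log(1+\gamma_*)$ nats, where $\gamma_*$ is the SNR there. Inserted in a high-SNR interior, with many neighbors shifting slightly to make room, it collects nearly one nat. We show that for regular priors no rearrangement of any kind helps until this one does. The main tool is a determinant inequality that reduces the $N$-sensor problem to an inequality for a single sensor.

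Section II recalls the model. Section III proves exact optimality above the threshold. Section IV shows that the threshold is sharp and describes optimal arrays below it. Section V evaluates the results in the setting of [1]. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Observation Model

Following [1], the scene is $\beta(\psi)=\sum_{m\in\mathbb Z}\beta_me^{2\pi im\psi}$ for $|\psi|\le\frac12$, with independent coefficients $\beta_m\sim\mathcal{CN}(0,\sigma_m^2)$. We describe a sensor at $x$ by $t=-2x/\lambda$, so that half-wavelength spacing becomes unit spacing. The sensor reads $\sum_m\operatorname{sinc}(t-m)\beta_m$ plus independent $\mathcal{CN}(0,\sigma_w^2)$ noise, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

The measurement vectors $k(t)=(\operatorname{sinc}(t-m))_{m\in\mathbb Z}$ satisfy $k(s)^\top k(t)=\operatorname{sinc}(s-t)$. In particular, they have unit norm.

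### B. Prior

Throughout, the variances $\sigma_m^2$ are positive, summable, even in $m$ and nonincreasing in $|m|$. The main example is the power law

$$\sigma_m^2\propto\max(1,|m|)^{-2r},\qquad r>\tfrac12. \tag{1}$$

The prior adopted in [1] is (1) with $r=1$. We write $\gamma_m=\sigma_m^2/\sigma_w^2$ and $\Gamma=\operatorname{diag}(\gamma_m)$.

### C. Cost Function

An array is a multiset $\mathcal S=\{t_1,\dots,t_N\}$ of real numbers, with $N\ge2$. Let $K_{\mathcal S}$ have rows $k(t_n)^\top$, and put $A_{\mathcal S}=K_{\mathcal S}^\top K_{\mathcal S}$. The mutual information between the scene and the readings, in nats, is

$$G(\mathcal S)=\log\det(I+K_{\mathcal S}\Gamma K_{\mathcal S}^\top)=\log\det(I+\Gamma A_{\mathcal S}).$$

All infinite determinants here are of finite-rank perturbations of the identity. Let $G_N^\star$ be the supremum of $G$ over arrays of size $N$. Two arrays are compared by

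$$G(\mathcal S')-G(\mathcal S)=\log\det\big(I+C_{\mathcal S}(A_{\mathcal S'}-A_{\mathcal S})\big),\qquad C_{\mathcal S}=(I+\Gamma A_{\mathcal S})^{-1}\Gamma. \tag{2}$$

With $M=\lfloor N/2\rfloor$, the half-wavelength array and its information are

$$\mathcal U_N=\{M-N+1,\dots,M\},\qquad G(\mathcal U_N)=\sum_{m\in\mathcal U_N}\log(1+\gamma_m).$$

We call $\gamma_*=\gamma_M$ the **edge SNR**.

## III. Array Design Above the Threshold

In this section $\gamma_*\ge e-1$. We bound $G(\mathcal S)-G(\mathcal U_N)$ by a sum with one term per sensor, and then show that each term can be made nonpositive.

### A. Decoupling the Sensors

Define

$$\bar\gamma_m=\max(\gamma_m,\gamma_*),\qquad \theta_m=\frac{\gamma_m}{\bar\gamma_m},\qquad p_m=\frac{\bar\gamma_m}{1+\bar\gamma_m},\qquad p=\frac{\gamma_*}{1+\gamma_*}.$$

Then $p\le p_m<1$ and $1-p\le1/e$. For $\eta\le1/e$ and $q\in[p,1]$ set

$$F(\eta)=\frac2e\big(1-\sqrt{1-e\eta}\big)^2,$$

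$$R(t,q)=\sum_m\operatorname{sinc}^2(t-m)\big[\theta_mF(q-p_m)-q(1-\theta_m)\big]. \tag{3}$$

The first term in the bracket bounds what a sensor can gain by mixing coefficients of different strengths. The second is its loss from leakage onto the weak coefficients beyond the array.

**Lemma III.1.** *For every array $\mathcal S$ of size $N$ and all $q_1,\dots,q_N\in[p,1]$,*

$$G(\mathcal S)\le G(\mathcal U_N)+\sum_{n=1}^NR(t_n,q_n).$$

*Proof.* Restrict $m$ to $|m|\le J$, where $J\ge N$, and let $G_J$ be the resulting information. Put

$$L_{nm}=\sqrt{\theta_m}\operatorname{sinc}(t_n-m),\quad \Delta=L^\top L-I,\quad P=\operatorname{diag}(p_m),\quad Q=\operatorname{diag}(q_n).$$

Then

$$G_J=\sum_{|m|\le J}\log(1+\bar\gamma_m)+\log\det(I+P\Delta).$$

Let $\hat P=P-pI\succeq0$ and $B=\Delta(I+p\Delta)^{-1}$. We have $I+P\Delta=(I+\hat PB)(I+p\Delta)$ and $-(1-p)^{-1}I\preceq B\preceq\Delta$. Thus $I+\hat P^{1/2}B\hat P^{1/2}$ is positive definite, and $\log(1+y)\le y$ gives

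$$\log\det(I+P\Delta)\le\operatorname{tr}(\hat P\Delta)+\log\det(I+p\Delta).$$

Take a singular value decomposition $L=\sum_{j=1}^N\sqrt{x_j}\,u_jv_j^\top$. The eigenvalue of $\Delta$ is $x_j-1$ on $v_j$, and $-1$ in the remaining $2J+1-N$ directions. Each of those directions contributes at most zero to $\operatorname{tr}(\hat P\Delta)$ and exactly $-\log(1+\gamma_*)$ to $\log\det(I+p\Delta)$. The latter contributions cancel the terms $\log(1+\bar\gamma_m)$ with $m\notin\mathcal U_N$.

Write $\chi(y)=y-\log(1+y)$ and $\eta_j=u_j^\top Qu_j-v_j^\top Pv_j$. We obtain

$$\begin{aligned}G_J-G(\mathcal U_N)&\le\sum_j\big[(x_j-1)v_j^\top Pv_j-\chi(p(x_j-1))\big]\\&=\operatorname{tr}Q(LL^\top-I)+\sum_j\big[(1-x_j)\eta_j-\chi(p(x_j-1))\big].\end{aligned} \tag{4}$$

Here $|\eta_j|\le1-p\le1/e$. Appendix A proves the scalar inequality

$$(1-x)\eta-\chi(p(x-1))\le xF(\eta),\qquad x\ge0,\quad\eta\le1/e. \tag{5}$$

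We now pass from singular vectors back to matrix entries by showing that

$$\sum_jx_jF(\eta_j)\le\sum_{n,m}L_{nm}^2F(q_n-p_m). \tag{6}$$

On matrices with the Frobenius inner product, consider the operator $\mathcal H(X)=X-e(QX-XP)$. It multiplies entry $(n,m)$ by $1-e(q_n-p_m)\ge0$, so it is positive semidefinite. The matrices $E_j=u_jv_j^\top$ are orthonormal, and

$$\langle E_j,\mathcal HE_l\rangle=(1-e\eta_j)\delta_{jl}.$$

The compression of $\mathcal H$ to their span is therefore $D=\operatorname{diag}(1-e\eta_j)$. The compression $Y$ of $\mathcal H^{1/2}$ satisfies $Y^2\preceq D$. Since the square root is operator monotone, $Y\preceq D^{1/2}$ (a case of Davis's operator Jensen inequality [9]). As $L=\sum_j\sqrt{x_j}E_j$, it follows that

$$\langle L,(I-2\mathcal H^{1/2}+\mathcal H)L\rangle\ge\sum_jx_j\big(1-\sqrt{1-e\eta_j}\big)^2,$$

which is (6). Combining (4)–(6),

$$G_J-G(\mathcal U_N)\le\sum_n\Big[\sum_mL_{nm}^2\big(F(q_n-p_m)+q_n\big)-q_n\Big].$$

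Let $J\to\infty$ and use $\sum_m\operatorname{sinc}^2(t_n-m)=1$. ∎

### B. The Single-Sensor Bound

We use either of the following conditions.

- **(a)** The sequence $1/\sigma_m$ is convex, $\sigma_{M-1}\le2\sigma_M$, and $\gamma_*\ge e-1$.
- **(b)** The sequence $1/\sigma_m^2$ is convex, and $\gamma_*\ge4$.

The requirements on the prior in (a) hold for (1) with $r=1$ and every $N$. They also hold for (1), and for the Matérn priors $\sigma_m^2\propto(c^2+m^2)^{-r}$, whenever $r\ge1$ and $M\ge2r$. Condition (b) covers both families for all $r>\frac12$ and all $N$, as well as exponential and Gaussian spectra.

**Lemma III.2.** *Under (a) or (b), for every real $t$ there is $q\in[p,1]$ with $R(t,q)\le0$. If $t$ is not an integer, $q$ can be chosen so that $R(t,q)<0$.*

*Proof.* See Appendix B. ∎

### C. Exact Optimality

**Theorem III.1.** *Under (a) or (b), $G_N^\star=G(\mathcal U_N)$. The optimal arrays are exactly the sets of $N$ distinct integers that carry the $N$ largest variances.*

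*Proof.* By Lemmas III.1 and III.2, $G(\mathcal S)\le G(\mathcal U_N)$, and equality forces all positions to be integers. An array with $n_m$ sensors at $m$ has $G=\sum_m\log(1+n_m\gamma_m)$. If some $n_m\ge2$, then a site of $\mathcal U_N$ is vacant. Moving one sensor from $m$ to that site loses less than $\log2$ and gains at least $1$. Optimal positions are therefore distinct, and the claim follows. ∎

**Corollary III.1.** *For the prior (1) with $r=1$, every $N\ge3$ and every edge SNR $\gamma_*\ge e-1$, the half-wavelength array is the unique optimal array up to reflection.*

Optimality persists under any aperture, grid or matroid constraint that $\mathcal U_N$ satisfies. It also persists if variances with $|m|>M$ are lowered or truncated, since this leaves $G(\mathcal U_N)$ unchanged and cannot help another array.

### D. The Role of Convexity

The greedy result in [1] needs only a symmetric, monotone prior. For exact optimality, no edge SNR makes those assumptions sufficient.

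**Lemma III.3.** *For every $\gamma_*>0$ there are $N$ and a prior as in Section II-B, with edge SNR $\gamma_*$, for which $\mathcal U_N$ is not optimal.*

*Proof.* First take $\gamma_0=\gamma_*+1$ and $\gamma_m=\gamma_*$ for $m\ne0$. The formula for $G$ still makes sense. Let $N=2M$ and $\mathcal S_N=\{\pm\frac12,\dots,\pm(M-\frac12)\}$. Its measurement vectors are orthonormal, so as $N\to\infty$,

$$G(\mathcal S_N)-G(\mathcal U_N)=\log\frac{1+\gamma_*+\sum_{t\in\mathcal S_N}\operatorname{sinc}^2t}{2+\gamma_*}\to0.$$

Also $A_{\mathcal S_N}\to I$ strongly, so $C_{\mathcal S_N}\to P=\operatorname{diag}(\gamma_m/(1+\gamma_m))$ strongly. By (2), moving the sensor at $\frac12$ to $t$ changes $G$ by an amount tending to

$$d(t)=\log\det\big(I+P[k(t)k(t)^\top-k(\tfrac12)k(\tfrac12)^\top]\big).$$

We have $d(\frac12)=0$ and $d'(\frac12)=(P_{00}-P_{11})(\operatorname{sinc}^2)'(\frac12)\ne0$. Hence some such array beats $\mathcal U_N$ for large $N$. Fix this array, and replace the variances with $|m|>J$ by a smaller, decreasing, summable tail. For large $J$ the strict inequality survives. ∎

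## IV. Array Design Below the Threshold

We now fix the prior and the edge SNR $\gamma_*$, and let $N\to\infty$ with $\sigma_w^2=\sigma_M^2/\gamma_*$.

### A. Sharpness

**Theorem IV.1.** *For every prior as in Section II-B and every $0<\gamma_*<e-1$,*

$$\liminf_{N\to\infty}\big(G_N^\star-G(\mathcal U_N)\big)\ge1-\log(1+\gamma_*)>0.$$

*Proof.* See Appendix C. ∎

Thus $e-1$ is the smallest constant for which Corollary III.1 holds for all $N$.

Greedy selection has a different threshold. While its sensors occupy distinct integers, $C_{\mathcal S}$ is diagonal, with entries $\gamma_m/(1+\gamma_m)<1$ at occupied sites and $\gamma_m$ at vacant ones. The next sensor maximizes $k(t)^\top C_{\mathcal S}k(t)$, so it goes to a site with the largest entry. Greedy selection therefore returns $\mathcal U_N$, up to ties, whenever $\gamma_*\ge1$. For $1\le\gamma_*<e-1$, that is from 0 dB to 2.35 dB, this output is suboptimal for all large $N$.

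### B. The Optimal Sensor Density

For the prior (1), let $\gamma(y)=\gamma_*|y|^{-2r}$, the SNR at position $t=My$. Define

$$\rho(y)=\begin{cases}\max\Big(1,\ \dfrac1\mu-\dfrac1{\gamma(y)}\Big),&\log(1+\gamma(y))\ge\mu,\\[2mm]0,&\text{otherwise},\end{cases} \tag{7}$$

where $\mu>0$ is chosen so that $\int\rho=2$. The integral decreases continuously and strictly from $\infty$ to $0$ as $\mu$ grows, so $\mu$ is unique.

**Theorem IV.2.** *For the prior (1) and every $\gamma_*>0$,*

$$\lim_{N\to\infty}\frac{G_N^\star}{N}=\frac12\int\log\big(1+\rho(y)\gamma(y)\big)\,dy.$$

*If $G(\mathcal S_N)=G_N^\star-o(N)$, then for all $a<b$ the fraction of the sensors of $\mathcal S_N$ in $[aM,bM]$ tends to $\frac12\int_a^b\rho$. If $\gamma_*<e-1$, then $(G_N^\star-G(\mathcal U_N))/N$ has a positive limit.*

*Proof.* See Appendix D. ∎

For $\gamma_*\ge e-1$ the density is the indicator of $[-1,1]$. For $\gamma_*<e-1$ we have $\mu<1$, and an oversampled water-filling core opens at the center. The core never reaches the edge, because $1/\mu-1/(e^\mu-1)<1$. At every edge SNR, therefore, the outer part of the optimal array retains half-wavelength density.

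## V. Numerical Examples

The experiments in [1] use $N=11$, $r=1$, unit scene power, and $\mathrm{SNR}=1/(N\sigma_w^2)$. In these units

$$\gamma_*=\frac{11\,\mathrm{SNR}}{25(1+\pi^2/3)}\approx0.1026\,\mathrm{SNR}.$$

The value $\gamma_*=1$ corresponds to 9.9 dB, which accounts for the uniform greedy designs reported from 10 dB upward. By Corollary III.1, those designs are globally optimal from 12.3 dB upward.

For large arrays with $r=1$ and $\gamma_*<e-1$, the normalization in (7) reads

$$(e^\mu-1)^{-1/2}+\tfrac23(1/\mu-1)^{3/2}=\gamma_*^{-1/2}.$$

At $\gamma_*=1$ this gives $\mu\approx0.792$. The mean spacing at the center is about $0.40\lambda$, the core ends at $|y|\approx0.51$, and the array ends at $|y|\approx0.91$. The gain over the half-wavelength array is modest, about $0.011$ nat per sensor.

## VI. Concluding Remarks

For regular priors, the half-wavelength array solves the Bayesian design problem exactly as long as each of its sensors collects at least one nat. Below that level, large arrays benefit from a collective compression that greedy selection does not find.

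The threshold is sharp as a bound uniform in $N$. For a fixed $N$ the transition can occur at a lower SNR, and we have not located it. The proof of Lemma III.1 uses only the unit norm of the measurement vectors, so it also applies to planar arrays. A planar counterpart of Lemma III.2 remains open.

## Appendix A: Proof of Inequality (5)

The quantity $\chi(p(x-1))$ increases with $p$, so we may take $p=1-1/e$. Put $\omega=x/(1+x)$. From $\chi(y)=y^2\int_0^1s(1+sy)^{-1}ds$ we get

$$\frac{(1+x)\,\chi(p(x-1))}{(1-x)^2}=p^2\int_0^1\frac{s\,ds}{(1-sp)(1-\omega)+sp\,\omega}.$$

The right side is convex in $\omega\in[0,1)$. The left side shows that at $\omega=0$ its value is $1/e$ and its derivative is $(3-(e-1)^2)/e>0$. Hence

$$\chi(p(x-1))\ge\frac{(1-x)^2}{e(1+x)}.$$

With $y=\sqrt{1-e\eta}$, inequality (5) now follows from the identity

$$2x(1-y)^2-(1-x)(1-y^2)+\frac{(1-x)^2}{1+x}=(1+x)\Big(y-\frac{2x}{1+x}\Big)^2.$$

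## Appendix B: Proof of Lemma III.2

For integer $t$, take $q=p_t$, which gives $R=-q(1-\theta_t)\le0$. Assume from now on that $t\notin\mathbb Z$, and put $\tau=1/\gamma_*$.

- In case (a), let $\xi_m=\sigma_M/\sigma_m$ and $h(\xi)=1/(1+\tau\xi^2)$.
- In case (b), let $\xi_m=\sigma_M^2/\sigma_m^2$ and $h(\xi)=1/(1+\tau\xi)$.

In both cases $p_m=h(\min(\xi_m,1))$. The piecewise linear interpolant $\xi(\cdot)$ is positive, even, convex and unbounded, with $\xi(\pm M)=1$. We choose

$$u=\min(\xi(t),1),\qquad q=h(u).$$

### 1) A majorant for the summands

Write $\xi_+=\max(\xi,0)$ and define $\Psi$ by

$$\text{(a)}\quad\Psi(\xi)=\begin{cases}\dfrac2e\,\dfrac{(\xi_+^2-u^2)^2}{(1+u)^2},&\xi\le1,\\[2mm](\Psi(1)+q)\,\xi^{-2}-q,&\xi>1,\end{cases}\qquad\text{(b)}\quad\Psi(\xi)=\begin{cases}\dfrac q8(\xi_+-u)^2,&\xi\le1,\\[2mm](\Psi(1)+q)\,\xi^{-1}-q,&\xi>1.\end{cases}$$

We claim that $F(\eta)\le\Psi(\xi)$ when $0\le\xi\le1$ and $\eta=h(u)-h(\xi)$. Note that

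$$F(\eta)=\frac{2e\eta^2}{(1+\sqrt{1-e\eta})^2}.$$

In case (b), $|\eta|\le\frac15$ and $(1+\sqrt{1-e/5})^2>e$, so $F(\eta)\le2\eta^2$. The claim follows from $|\eta|\le q|\xi-u|/4$.

In case (a), $|\eta|$ increases with $\tau\in(0,1]$, and $F$ increases away from zero. We may therefore prove the claim at $\tau=1/(e-1)$, where $e\tau=1+\tau$ and $\frac12<\tau<\frac35$. With $X=1+\tau u^2$ and $Y=1+\tau\xi^2$, it reduces to

$$XY+\sqrt{XY\big(eX-(e-X)Y\big)}\ge(1+\tau)(1+u).$$

The left side is concave in $Y\in[1,1+\tau]$, so we check the endpoints. At $Y=1+\tau$ it equals $(1+\tau)\big(X+u\sqrt{(1+\tau)X}\big)$, which suffices. At $Y=1$, the Cauchy–Schwarz inequality and $\tau(1+2\tau)\ge1$ give

$$X+\sqrt{(1+\tau u^2)(1+(1+2\tau)u^2)}\ge2+(1+\tau)u^2\ge(1+\tau)(\tfrac54+u^2)\ge(1+\tau)(1+u).$$

This proves the claim. It follows that the bracket in (3) is at most $\Psi(\xi_m)$ for every $m$. Since $\operatorname{sinc}^2(t-m)=\sin^2(\pi t)/(\pi^2(t-m)^2)$, it remains to show that

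$$\sum_m\frac{\Psi(\xi_m)}{(t-m)^2}<0. \tag{8}$$

The function $\Psi$ is nonincreasing on $(-\infty,u]$, zero at $u$, increasing on $[u,1]$, and decreasing on $[1,\infty)$.

### 2) The case $u=1$

Terms with $|m|\ge M$ are nonpositive, and they are negative for large $|m|$. If $\xi_0=1$, there are no positive terms and we are done. Otherwise convexity gives $\xi(\cdot)<1$ on $(-M,M)$, so by symmetry we may assume $t>M$.

For $1\le j<2M$, pair $m=M-j$ with $m=M+j$, which is closer to $t$. If $\xi_{M-j}=1-y$, then $0<y<1$ and convexity gives $\xi_{M+j}\ge1+y$. In both cases $\Psi(1-y)\le y/e$. On the other hand, $-\Psi(1+y)$ is at least $\frac34py$ in (a) and $\frac12py$ in (b), hence at least $0.4y$. Each pair has a negative sum, which proves (8).

### 3) The case $u<1$: reduction to a linear profile

Now $|t|<M$. Consider the lines through $(t,u)$ and $(\pm M,1)$:

$$\ell_\pm(m)=u\pm\kappa_\pm(m-t),\qquad\kappa_\pm=\frac{1-u}{M\mp t}.$$

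Convexity gives $0<\kappa_\pm\le1-\xi_{M-1}$. This is at most $\frac12$ in (a) and at most $1$ in (b).

For $t<m\le M$, convexity gives $\ell_-(m)\le\xi_m\le\ell_+(m)\le1$. For $m>M$ it gives $\xi_m\ge\ell_+(m)\ge1$, while $\ell_-(m)\le u$. The case $m<t$ is symmetric. By the shape of $\Psi$, in every case

$$\Psi(\xi_m)\le\Psi(\ell_+(m))+\Psi(\ell_-(m)).$$

Let $f(\xi)=\Psi(\xi)/(\xi-u)^2$, extended continuously at $u$. As $m$ runs over $\mathbb Z$, $\ell_\pm(m)$ runs over $1+\kappa_\pm\mathbb Z$. So the sum in (8) is at most $\kappa_+T(\kappa_+)+\kappa_-T(\kappa_-)$, where

$$T(\kappa)=\kappa\sum_{j\in\mathbb Z}f(1+j\kappa).$$

To show that $T(\kappa)<0$ we use the sums

$$Z_s(\kappa)=\kappa\sum_{j\ge1}(1+j\kappa)^{-s}=\mathbb E\,\frac{\kappa}{e^{\kappa X_s}-1},\qquad s\ge2,$$

where $X_s$ has the Gamma distribution with shape $s$ and scale $1$. Their derivatives are $Z_s'(\kappa)=\mathbb E\,b'(\kappa X_s)$, where $b(y)=y/(e^y-1)$ is convex and $b'(0)=-\frac12$. Since $X_s$ increases stochastically with $s$, we conclude that

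$$Z_s+\kappa/2\ \text{ increases with }\kappa,\qquad Z_s-Z_{s'}\ \text{ decreases with }\kappa\ \text{ for }s<s'. \tag{9}$$

### 4) Bounding $T$ in case (a)

On $(-\infty,1]$ we have $f=\frac2eg$, where

$$g(\xi)=\frac{(\xi+u)^2}{(1+u)^2}\quad(0\le\xi\le1),\qquad g(\xi)=\frac{u^4}{(1+u)^2(u-\xi)^2}\quad(\xi<0).$$

The function $g$ is convex and continuously differentiable, with $g(1)=1$, $g'(1)\le2$ and

$$\int_{-\infty}^1g=\frac{1+u}3+\frac{2u^3}{3(1+u)^2}\le\frac13+\frac u2.$$

On an interval of length $\kappa$, the trapezoid rule for a convex function errs by at most $\kappa^2/8$ times the increase of its derivative. Therefore

$$\kappa\sum_{j\le0}g(1+j\kappa)\le\frac13+\frac u2+\frac\kappa2+\frac{\kappa^2}4.$$

For $\xi\ge1$, use $(1-u)/(\xi-u)\le1/\xi$ and expand $(\xi-u)^{-2}$ in powers of $u$ to get

$$f(\xi)\le\frac2e\,\xi^{-4}-q\sum_{l=0}^3(l+1)u^l\big(\xi^{-l-2}-\xi^{-l-4}\big).$$

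Summing,

$$T(\kappa)\le\frac2e\Big(\frac13+\frac u2+\frac{\kappa^2}4+\frac\kappa2+Z_4\Big)-q\sum_{l=0}^3(l+1)u^l(Z_{l+2}-Z_{l+4}).$$

By (9), the right side is largest at $\kappa=\frac12$. There $Z_s=2^{s-1}(\zeta(s)-1-2^{-s})$, with the following values.

| $s$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $Z_s(\frac12)$ | 0.78987 | 0.30823 | 0.15859 | 0.09084 | 0.05498 | 0.03435 |

Since $q\ge1/(1+0.6u^2)$ and $0<u<1$,

$$\begin{aligned}T(\kappa)&\le0.6+0.37u-\frac{0.631+0.434u+0.310u^2+0.225u^3}{1+0.6u^2}\\&=-\frac{0.031+0.064u-0.05u^2+0.003u^3}{1+0.6u^2}<0.\end{aligned}$$

### 5) Bounding $T$ in case (b)

On $(-\infty,1]$ the function $8f/q$ is nondecreasing, equals $1$ at $\xi=1$, and has integral $1+u$. The terms $j\le0$ thus contribute at most $q(\kappa+1+u)/8\le3q/8$.

For $\xi\ge1$ we have $f(\xi)\le\frac q8\xi^{-3}-q(\xi^{-2}-\xi^{-3})$. Also $Z_3\le\frac12$, and (9) gives $Z_2-Z_3\ge\zeta(2)-\zeta(3)>0.44$ for $\kappa\le1$. Hence $T(\kappa)\le q(\frac7{16}-0.44)<0$. This completes the proof.

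## Appendix C: Proof of Theorem IV.1

We insert one extra point into the integer lattice and spread the disturbance over a width $a\ge4$. Let

$$\varphi(t)=t+\frac1\pi\arctan\frac ta,$$

and for $n\ge0$ let $t_n$ solve $\varphi(t_n)=n+\frac12$. Then $0<t_n-n\le a/(\pi n)$ for $n\ge1$. We claim that

$$\sum_{n\ge0}\sum_\pm k(\pm t_n)k(\pm t_n)^\top=I+W,\qquad W=\int\frac{a\,k(t)k(t)^\top}{\pi(a^2+t^2)}\,dt. \tag{10}$$

Quadrature on the level sets of such a phase function is an idea from the theory of de Branges and Clark [10], [11]. We give a direct proof.

For a finitely supported real vector $c$, the function $f(z)=(c^\top k(z))^2$ is entire and is $O\big(e^{2\pi|\operatorname{Im}z|}/(1+|z|^2)\big)$. The 1-periodization of $f\circ\varphi^{-1}$ is continuous. Its Fourier coefficients are $\int f\varphi'E^j\,dt$ for $j\in\mathbb Z$, where

$$E(t)=e^{2\pi i\varphi(t)}=e^{2\pi it}\,\frac{a+it}{a-it}.$$

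For $j\ge1$ the integrand equals $f\cdot(E^j)'/(2\pi ij)$. It is analytic and $O(|z|^{-2})$ in the upper half-plane, so the integral vanishes. Conjugation gives the same for $j\le-1$. The periodization is therefore the constant $\int f\varphi'=c^\top(I+W)c$. Evaluating it at $\frac12$ proves (10).

We have $\operatorname{tr}W=1$ and $0\preceq W\preceq I/(\pi a)$, so $\|W\|_F^2\le1/(\pi a)$. To make the modification finite, set

$$B_J=\sum_{n=0}^J\sum_\pm k(\pm t_n)k(\pm t_n)^\top-\sum_{|m|\le J}k(m)k(m)^\top,\qquad\operatorname{tr}B_J=1.$$

Then $W-B_J=VV^\top-V_0V_0^\top$, where $V$ and $V_0$ have columns $k(\pm t_n)$ and $k(\pm n)$ for $n>J$. By (10), both have operator norm at most $\sqrt2$. Since $\|k(s)-k(t)\|\le\pi|s-t|$, we have $\|V-V_0\|_F^2\le2a^2/J$. Thus $\|B_J-W\|_F\to0$.

Fix $J$ with $\|B_J\|_F^2\le1/a$. The eigenvalues of $B_J$ lie in $[-\frac12,\frac12]$, where $\log(1+y)\ge y-y^2$. Hence

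$$\log\det(I+B_J)\ge1-1/a.$$

For large $N$, form $\mathcal S_N$ from $\mathcal U_{N-1}$ by replacing the $2J+1$ points $-J,\dots,J$ with the $2J+2$ points $\pm t_0,\dots,\pm t_J$. At the common noise level, $G(\mathcal U_N)=G(\mathcal U_{N-1})+\log(1+\gamma_*)$. By (2),

$$G(\mathcal S_N)-G(\mathcal U_N)=\log\det(I+C_{\mathcal U_{N-1}}B_J)-\log(1+\gamma_*).$$

The operator $C_{\mathcal U_{N-1}}$ is diagonal with entries in $[0,2]$. Each entry tends to $1$, because $\sigma_w^2\to0$. Since $B_J$ is fixed and has finite rank, the determinant tends to $\det(I+B_J)$. Letting $a\to\infty$ proves the theorem.

## Appendix D: Proof of Theorem IV.2

### 1) Preliminaries

Define

$$\Phi(s,\gamma)=\begin{cases}s\log(1+\gamma),&0\le s\le1,\\\log(1+s\gamma),&s\ge1.\end{cases}$$

This is the familiar capacity per dimension of optimal spreading sequences at load $s$ (cf. [3], [4]). It is concave in $s$, increasing in both arguments, and satisfies $\Phi\le s\gamma$ and $\partial_\gamma\Phi\le s$.

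Except at the two endpoints of its support, $\rho(y)$ is the unique maximizer of $\Phi(s,\gamma(y))-\mu s$. So for almost every $y$ the function

$$D_y(s)=\Phi(\rho(y),\gamma(y))+\mu(s-\rho(y))-\Phi(s,\gamma(y))$$

is convex, nonnegative, and zero only at $s=\rho(y)$. Put $\Lambda=\int\Phi(\rho,\gamma)=\int\log(1+\rho\gamma)$.

For fixed $H>0$, let $\gamma^H=\min(\gamma,H)$, which is uniformly continuous. Let $G^H$ be the information when each $\gamma_m$ is replaced by $\min(\gamma_m,H)$. Writing $G=\log\det\Gamma+\log\det(\Gamma^{-1}+A_{\mathcal S})$ in finite truncations shows that, uniformly in $\mathcal S$,

$$G^H\le G\le G^H+M\int\log(\gamma/\gamma^H)\,dy+O(\log M). \tag{11}$$

The integral tends to zero as $H\to\infty$.

Partition the line into blocks $I_j=[j\ell,(j+1)\ell)$ with $\ell=\lfloor\sqrt M\rfloor$. We will use the tail bound

$$\sum_{m:\,|m-t|\ge\sqrt\ell}\operatorname{sinc}^2(t-m)=O(\ell^{-1/2}). \tag{12}$$

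### 2) Upper bound

Let $\mathcal S_N$ have $n_j$ sensors in $I_j$, and set $\rho_N(y)=n_j/\ell$ for $My\in I_j$. Fischer's determinant inequality gives $G^H(\mathcal S_N)\le\sum_jG^H(\mathcal S_N\cap I_j)$.

Fix a block. By (12) and the inequality $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$ for $X,Y\succeq0$, coefficients farther than $\sqrt\ell$ from the block contribute $o(n_j)$.

The remaining $\ell'=(1+o(1))\ell$ coefficients give a signal covariance of rank at most $\min(n_j,\ell')$ and trace at most $n_j\gamma'$. Here $\gamma'=\gamma^H(y)+o(1)$ for every $y$ with $My\in I_j$. By concavity of the logarithm, their contribution is at most

$$\ell'\,\Phi(n_j/\ell',\gamma')\le\ell\,\Phi(n_j/\ell,\gamma(y))+o(n_j).$$

These estimates are uniform in the block and in the array. Sum them, use $\int\rho_N=N/M\to2$, and let $H\to\infty$ in (11). This gives

$$\frac{G(\mathcal S_N)}M\le\int\Phi(\rho_N,\gamma)\,dy+o(1)=\Lambda-\int D_y(\rho_N(y))\,dy+o(1). \tag{13}$$

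### 3) Lower bound

In each block for which $I_j/M$ lies in the support of $\rho$, place $n_j=\lfloor\ell\inf_{I_j/M}\rho\rfloor\ge\ell$ sensors at spacing $\ell/n_j$. This uses at most $2M\le N$ sensors. Adding the rest anywhere cannot reduce $G$.

Let $A_j=\sum k(t)k(t)^\top$, summed over the sensors so placed in $I_j$. Let $\Pi_j$ be the projection onto the $\ell$ coordinates in $I_j$. The sampling theorem for the full grid of spacing $\ell/n_j\le1$ gives $A_j\preceq(n_j/\ell)I$. Since $\rho$ is bounded, (12) gives $\operatorname{tr}A_j(I-\Pi_j)=o(\ell)$. In trace norm, therefore,

$$\|A_j-\Pi_jA_j\Pi_j\|_1\le2\sqrt{n_j\operatorname{tr}A_j(I-\Pi_j)}=o(\ell),$$

$$\|(n_j/\ell)\Pi_j-\Pi_jA_j\Pi_j\|_1=\operatorname{tr}A_j(I-\Pi_j)=o(\ell).$$

There are $O(M/\ell)$ such blocks. As a function of $A\succeq0$, the clipped log-determinant is $H$-Lipschitz in trace norm. Replacing $\sum_jA_j$ by the diagonal operator $\sum_j(n_j/\ell)\Pi_j$ thus gives

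$$G_N^\star/M\ge\int\log(1+\rho\gamma^H)\,dy-o(1).$$

Letting $H\to\infty$ and comparing with (13) proves that $G_N^\star/M\to\Lambda$.

### 4) Convergence of the density

If $G(\mathcal S_N)=G_N^\star-o(N)$, then (13) forces $\int D_y(\rho_N(y))\,dy\to0$. Every subsequence then has a further subsequence along which $\rho_N\to\rho$ almost everywhere. Since $\int\rho_N\to\int\rho$, Scheffé's lemma gives $\rho_N\to\rho$ in $L^1$. The rescaled blocks have width $\ell/M\to0$, so the statement on sensor fractions follows.

Finally,

$$G(\mathcal U_N)/M\to\int_{-1}^1\log(1+\gamma)\,dy=\Lambda-\int D_y\big(\mathbf 1_{[-1,1]}(y)\big)\,dy.$$

When $\gamma_*<e-1$ we have $\rho>1$ near the origin, so the last integral is positive.
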